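# Two-Strategy Fast-slow Eco-evolutionary Dynamics with Many Resources Approximate Every Diffeomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a population with two strategies that evolves quickly by the replicator equation and harvests several slow, non-interacting resources. Each resource may be self-renewing or externally supplied, and the payoffs are affine in the resource levels. We prove that these systems are universal, whatever the resource types. Fix a smooth diffeomorphism of a closed manifold, an accuracy in $C^\ell$, and a compact interval of positive rates. Take any sufficiently large collection of resources with distinct relaxation rates in that interval. Then, for an open set of games and all sufficiently small time-scale ratios, the flow has a locally attracting invariant manifold whose return map approximates the diffeomorphism. Only the payoffs are chosen, and they can be frequency independent. In particular, enough resources of either type support any finite number of stable limit cycles and the suspension of any hyperbolic attractor. We also show that two resources with sufficiently different rates already produce a horseshoe for suitable games.

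## I. Introduction

Evolutionary game theory describes how strategies spread in a population when the payoffs are fixed [1]. In eco-evolutionary games [2], [3], the strategies also change an environment, which in turn changes the payoffs. The standard model has a low-harvest strategy, a high-harvest strategy and one resource. It is planar, and its analysis has concentrated on equilibria, heteroclinic cycles and limit cycles [2]–[5]. Chaos has been found numerically in a discrete-time version [6].

A resource may renew itself, like a fish stock, or be supplied from outside, like a mineral. In random consumer-resource models this distinction affects species packing [7], and recent work finds that external supply suppresses chaos [8]. Gong and Cao [4] asked what the distinction means for games in which strategies evolve much faster than the resource. For particular parameter values they report a richer structure of limit cycles under self-renewal than under external supply. They propose several resources, with both types present, as a subject for further study.

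We ask which recurrent behaviors the resource types allow in that setting. Our main result, Theorem 4, says that up to an arbitrarily small error they allow every return map. The resources are given in advance, with any types and harvest efforts. We require only that there are enough of them and that their relaxation rates are distinct and lie in a fixed compact interval. A suitable affine payoff then reproduces a prescribed diffeomorphism, approximately, on a locally attracting invariant manifold. The same payoff works for all sufficiently small time-scale ratios, and our bound on the number of resources does not depend on their types. The types do differ in their equilibria: self-renewing resources allow at most two isolated interior equilibria, while $k$ externally supplied ones can have $k+1$.

Universality theorems for population models go back to Smale [9]. The closest ones are those of Kozlov and Vakulenko [10] for Lotka–Volterra systems and of Andrade, Frongillo and Piliouras [11] for replicator dynamics. They let the number of species or strategies grow and design the interactions among them. Here there are only two strategies, and the resources communicate through one scalar frequency. Scalar delay equations are known to realize finite jets of vector fields when the nonlinearity can be chosen [12], but our nonlinearities are prescribed.

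The proof uses a regime in which the low-harvest strategy appears in short bursts, and the intervals between bursts carry out the computation of the prescribed map. Letting one variable emulate a network in successive time slots is an idea from delay-based computing [13], [14]. Our burst equations resemble spike-response models of neurons [15], and fast switching between extreme traits is studied in [16]. The invariant manifold is obtained by the graph transform [17].

Section II sets up the model. Section III treats equilibria and derives the burst dynamics. Section IV proves the main theorem. Section V gives its consequences and treats two resources, and Section VI concludes. Two technical lemmas are proved in the Appendix.

## II. Problem setup

### A. Fast-slow systems with several resources

Let $x\in[0,1]$ be the frequency of the first strategy and $m_1,\dots,m_k$ the amounts of $k$ resources. The model of [4] with several resources is

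$$
\begin{aligned}
\epsilon\dot x&=x(1-x)\,g,\\
\dot m_j&=\nu_j\big[f_j(m_j)-m_j\big(e_{1j}x+e_{2j}(1-x)\big)\big].
\end{aligned}\tag{1}
$$

Here $0<e_{1j}<e_{2j}$ are the harvest efforts, $\nu_j>0$ is the speed of resource $j$, and $\epsilon>0$ is the time-scale ratio. The function $g$ is the payoff advantage of the first strategy in a $2\times2$ matrix game whose entries are affine in $m$.

### B. Different resource dynamics

Resource $j$ is *self-renewing* if $f_j(m)=m(1-m/\kappa_j)$, in which case we assume $e_{2j}<1$. It is *externally supplied* if $f_j(m)=K_j-w_jm$. All these constants are positive. In both cases the resource has positive steady levels $m_j^0<m_j^1$ at $x=0$ and $x=1$.

### C. Normalized model

With $r_j=(m_j-m_j^0)/(m_j^1-m_j^0)$, system (1) becomes

$$
\begin{aligned}
\epsilon\dot x&=x(1-x)\big[(1-x)g_0(r)+xg_1(r)\big],\\
\dot r_j&=x\,h_j^+(r_j)-(1-x)\,h_j^-(r_j)
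\end{aligned}\tag{2}
$$

on the cube $[0,1]^{k+1}$. The functions $g_0,g_1$ are arbitrary affine functions. We call the pair $(g_0,g_1)\in\mathbb R^{2k+2}$ the *game*. It is *frequency independent* if $g_0=g_1$.

Dropping the index $j$, a self-renewing resource has

$$h^+=(1-r)\big(\alpha r+\lambda(1-r)\big),\qquad h^-=r\big(\alpha r+\lambda(1-r)\big),$$

with $\alpha=\nu(1-e_1)$ and $\lambda=\nu(1-e_2)$. An externally supplied resource has

$$h^+=\alpha(1-r),\qquad h^-=\lambda r,$$

with $\alpha=\nu(w+e_1)$ and $\lambda=\nu(w+e_2)$. For $k=1$ these are the two systems of [4].

Our theorems do not depend on these formulas. From now on, a *resource* is any pair of smooth functions $h_j^\pm$ on $\mathbb R$, nonnegative on $[0,1]$, with $h_j^+(1)=h_j^-(0)=0$ and

$$b_j:=h_j^+(0)>0,\qquad \lambda_j:=(h_j^-)'(0)>0 .$$

We call $\lambda_j$ its *relaxation rate*, and write $b=(b_1,\dots,b_k)$ and $\Lambda=\operatorname{diag}(\lambda_j)$.

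## III. Preparatory analysis

### A. Equilibria and convergence

For the two types of Section II-B we can write

$$\dot r_j=d_j(r_j)\big(x-\chi_j(r_j)\big),$$

where $d_j=h_j^++h_j^->0$ and $\chi_j=h_j^-/d_j$ is an increasing bijection of $[0,1]$.

**Lemma 1.** *If all resources are self-renewing, (2) has at most two isolated interior equilibria. If all are externally supplied and the ratios $\alpha_j/\lambda_j$ are distinct, some game has exactly $k+1$ interior equilibria.*

*Proof.* Interior equilibria correspond to the zeros in $(0,1)$ of $g$ along the curve $r_j=\chi_j^{-1}(x)$. In the first case $r_j=x$, so $g$ is a polynomial of degree at most two on this curve.

In the second case $r_j=\alpha_jx/(\alpha_jx+\lambda_j(1-x))$, and these functions have distinct poles. Together with $1$ and $x$, they span all quotients of a polynomial of degree at most $k+1$ by the product of their denominators. Choose a numerator with $k+1$ distinct roots in $(0,1)$. ∎

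The next lemma uses Lyapunov functions of a classical kind [1]. It shows that, without frequency dependence, oscillation requires resources that act on the payoff in opposite directions.

**Lemma 2.** *Let each resource be of one of the two types. Let $g_0=g_1=c_0+\sum_jc_jr_j$, with $c_1,\dots,c_k$ all positive or all negative. Then every interior trajectory converges to an equilibrium, for every $\epsilon>0$.*

*Proof.* The function $\bar g(x)=c_0+\sum_jc_j\chi_j^{-1}(x)$ is strictly monotone, so there are at most three equilibria. If the $c_j$ are positive, then

$$\frac{d}{dt}\Big(xg-\sum_jc_j\int_0^{r_j}\chi_j\Big)=\frac{x(1-x)g^2}{\epsilon}+\sum_jc_jd_j(x-\chi_j)^2 .$$

The right side is positive except at equilibria, and LaSalle's principle applies.

If the $c_j$ are negative, choose $x^*\in[0,1]$ such that $(x-x^*)\bar g(x^*)\le0$ for all $x\in[0,1]$. Put $r_j^*=\chi_j^{-1}(x^*)$. The nonnegative function

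$$-\epsilon\big[x^*\ln x+(1-x^*)\ln(1-x)\big]+\sum_j|c_j|\int_{r_j^*}^{r_j}\frac{u-r_j^*}{d_j(u)}\,du$$

has time derivative

$$(x-x^*)\bar g(x^*)-\sum_j|c_j|(r_j-r_j^*)\big(\chi_j(r_j)-x^*\big)\le 0.$$

Barbalat's lemma gives $r\to r^*$ and then $\dot r\to0$. Hence $x\to x^*$. ∎

### B. The burst map

We now consider games that are sensitive to small changes of the resources near $r=0$. Put $r=\delta\rho$ and $g_i(r)=\hat g_i(\rho)$ for $i=0,1$. Here $\hat g_0,\hat g_1$ are fixed affine functions such that

$$\hat g_1(\rho+Jb)=\hat g_1(\rho)-2J\quad\text{for all }\rho,J. \tag{3}$$

For $\rho\in\mathbb R^k$ define

$$J=\hat g_1(\rho),\qquad \rho^+=\rho+Jb,\qquad Z(\tau)=\int_0^\tau\hat g_0(e^{-\Lambda t}\rho^+)\,dt .$$

If $Z$ has a first positive zero $T$, put

$$I(\rho)=e^{-\Lambda T}\rho^+ .$$

This *burst map* describes a short burst of the low-harvest strategy, of size $J$, followed by a period of high harvesting, of length $T$.

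We call $\rho$ *regular* if $T$ exists, $\hat g_0(\rho^+)<0$, and both $\hat g_0$ and $\hat g_1$ are positive at $\rho$ and at $I(\rho)$. Then $Z'(0)<0<Z'(T)$. So the regular points form an open set on which $I$ is smooth.

We use $\rho$ as the coordinate on the section $\Sigma=\{x=1/2,\ \dot x>0\}$.

**Lemma 3.** *Let $\mathcal K$ be a compact set of regular points, $n\ge1$ and $\eta>0$. For every sufficiently small $\delta>0$ there are $\epsilon_0>0$ and a neighborhood of the game $(g_0,g_1)$ with the following property. For every game in this neighborhood and every $\epsilon\in(0,\epsilon_0)$, the first return map of (2) to $\Sigma$ is defined near $\mathcal K$ and is $\eta$-close to $I$ in $C^n(\mathcal K)$. Any compact invariant set made of the corresponding orbit segments lies in the open cube.*

*Proof.* Put $z=\epsilon\ln(x/(1-x))$. In the variables $(z,r)$ the vector field is $(1-x)Y_0+xY_1$, where

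$$Y_0=(g_0,-h^-),\qquad Y_1=(g_1,h^+),\qquad x=(1+e^{-z/\epsilon})^{-1}.$$

First consider the switched system that follows $Y_1$ for $z>0$ and $Y_0$ for $z<0$. For $z>0$, in the time $\tau=t/\delta$, it reads

$$\frac{d(z/\delta)}{d\tau}=\hat g_1(\rho),\qquad \frac{d\rho_j}{d\tau}=h_j^+(\delta\rho_j).$$

This system is smooth in $\delta$ at $\delta=0$. There (3) gives $z/\delta=J\tau-\tau^2$, so the orbit returns transversally to $z=0$ at $\rho^+$.

For $z<0$ the system is $\dot z=\hat g_0(\rho)$, $\dot\rho_j=-h_j^-(\delta\rho_j)/\delta$. It also extends smoothly to $\delta=0$, where $z=Z(t)$. By the implicit function theorem, the switched return map tends to $I$ in $C^n(\mathcal K)$ as $\delta\to0$.

Now fix a small $\delta$. Each switched orbit segment meets $z=0$ three times, at points where $g_0$ and $g_1$ have the same strict sign. Choose $z_0>0$ so small that the segments meet the strip $|z|\le z_0$ only in these passages, with the signs unchanged.

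Inside the strip, use $z$ as the independent variable. Then $dr/dz$ is a smooth function of $r$ and $x$. As $\epsilon\to0$, $x$ tends in $L^1$ to the unit step function of $z$. Gronwall's inequality, applied to this equation and to its variational equations, gives $C^n$ convergence of the passage maps. For $|z|\ge z_0/2$ the vector field itself converges in $C^n$. Thus the return map of (2) converges to the switched return map. The convergence is locally uniform in the game, and the switched map depends smoothly on the game. This proves the first assertion.

On these orbit segments $0<x<1$ and $r=O(\delta)$. Hence $r_j<1$, and $\dot r_j>0$ wherever $r_j\le0$. At a minimum of $r_j$ on a compact invariant set we have $\dot r_j=0$, so this minimum is positive. ∎

## IV. Universality analysis

Let $M$ be a closed smooth manifold and $\ell\ge1$. We say that (2) *realizes* a diffeomorphism $\varphi_*$ of $M$ if there is a $C^\ell$ embedding $\iota:M\to\Sigma$ such that:

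- the orbit of $\iota(p)$ first returns to $\iota(M)$ at $\iota(\varphi_*(p))$;
- these orbits form a compact $C^\ell$ submanifold of the open cube, which is locally exponentially stable.

The flow on this submanifold is orbitally equivalent to the suspension of $\varphi_*$.

**Theorem 4.** *Let $\varphi$ be a smooth diffeomorphism of $M$, let $\mathcal U$ be a $C^\ell$ neighborhood of $\varphi$, and let $0<\lambda_-<\lambda_+$. There is $k_0$ with the following property. For any $k\ge k_0$ resources with distinct relaxation rates in $[\lambda_-,\lambda_+]$, there are an open set of games and $\epsilon_0>0$ such that, for every game in this set and every $\epsilon\in(0,\epsilon_0)$, system (2) realizes a diffeomorphism in $\mathcal U$. The open set contains a frequency independent game.*

Multiplying the game by a positive constant is the same as dividing $\epsilon$ by that constant. The payoffs in Theorem 4 can therefore be normalized to have size at most one.

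We shall arrange that the intervals between bursts obey, to leading order, a scalar recurrence

$$u_i=\sum_{l=1}^{N-1}\psi_l(u_{i-1}+\dots+u_{i-l}),\tag{4}$$

in which the functions $\psi_l$ are at our disposal. We first show that (4) can evaluate any polynomial map. We then give two tools for passing from (4) to (2).

### A. A universal scalar recurrence

Let $P:\mathbb R^d\to\mathbb R^d$ be a polynomial map. Since a product is a difference of two squares, $P(y)$ can be computed by a finite list of instructions of the following form.

- Start from $(v_{-d},\dots,v_{-1})=y$, and put $v_i=v_{i-d}$ for $0\le i<d$.
- For $d\le i<N$, let $v_i$ be either an affine function of $v_0,\dots,v_{i-1}$ or the square $v_{i-1}^2$.
- End with $(v_{N-d},\dots,v_{N-1})=P(y)$, where $N\ge2d$.

Fix such a list and write $\mathbf v(y)=(v_0,\dots,v_{N-1})$.

**Lemma 5.** *Let $Y\subset\mathbb R^d$ be compact and let $V>\max_Y|\mathbf v|_\infty$. Put $\sigma_i=3NV\,2^i$ for $0\le i<N$, and extend $\sigma_i$ with period $N$. There are $\psi_1,\dots,\psi_{N-1}\in C_c^\infty(\mathbb R)$ with the following property. Suppose that $u_i=\sigma_i+v_i$ with $|v_i|\le V$ for $-N\le i<0$, and that $y=(v_{-d},\dots,v_{-1})\in Y$. Then (4) gives*

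$$(u_0,\dots,u_{N-1})=(\sigma_0,\dots,\sigma_{N-1})+\mathbf v(y).$$

*Proof.* Each instruction uses only the preceding $N-1$ values. Their partial sums are linear coordinates, and the first partial sum is $v_{i-1}$. So instruction $i$ can be written as

$$\sigma_i+v_i=\sum_{l=1}^{N-1}\psi_{i,l}(v_{i-1}+\dots+v_{i-l})$$

with polynomials $\psi_{i,l}$.

Fix $l$ with $1\le l<N$. The numbers $S_{i,l}=\sigma_{i-1}+\dots+\sigma_{i-l}$, $0\le i<N$, are distinct multiples of $3NV$, because distinct sets of powers of two have distinct sums. We can therefore choose $\psi_l\in C_c^\infty(\mathbb R)$ such that

$$\psi_l(S_{i,l}+u)=\psi_{i,l}(u)\quad\text{for }|u|\le NV,\ 0\le i<N .$$

The claim follows by induction on $i$. ∎

The offsets $\sigma_i$ tell the autonomous recurrence which instruction is due.

### B. Sums of exponentials

For $\gamma\ge0$ and a function $W$ on $[0,\infty)$, put

$$[W]_n=\max_{0\le i\le n}\ \sup_{t\ge0}\ e^{\gamma t}|W^{(i)}(t)| .$$

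The following Müntz-type lemma is uniform in the exponents. It is proved in the Appendix.

**Lemma 6.** *Let $\Psi_*$ be smooth on $[0,\infty)$, with bounded support and $\Psi_*(0)\ne0$. Let $\gamma<\lambda_-<\lambda_+$, $n\ge1$ and $\mu>0$. There is $k_0$ such that, for any $k\ge k_0$ distinct numbers $\lambda_j\in[\lambda_-,\lambda_+]$, some sum $\Psi(t)=\sum_j\beta_je^{-\lambda_jt}$ with all $\beta_j\neq0$ satisfies $\Psi(0)=\Psi_*(0)$ and $[\Psi-\Psi_*]_n\le\mu$.*

### C. Invariant graphs

The number of resources will depend on the accuracy we need. We therefore require an invariant manifold lemma whose constants do not depend on the dimension.

Embed $M$ in $\mathbb R^d$ and put $n=\ell+1$. Let $X$ be a finite-dimensional space with norms $|\cdot|_0\ge|\cdot|_1\ge\dots\ge|\cdot|_n$, and let $B=\{\xi\in X:|\xi|_0\le1\}$. For $\Gamma\in C^n(M,X)$ put

$$\|\Gamma\|=\max_{0\le i\le n}\ \sup_M|D^i\Gamma|_i ,$$

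where $D^i$ is the $i$th covariant derivative on $M$. We use several norms because differentiating a variable time shift costs one derivative in time.

**Lemma 7.** *There is $\theta\in(0,1)$, depending only on $M,\varphi,\ell$ and $\mathcal U$, with the following property. Let $F=(F_1,F_2):M\times B\to M\times X$ be smooth, and suppose that:*

*(a) whenever $\|\Gamma\|\le1$, the map $F_1(\cdot,\Gamma(\cdot))$ is $\theta$-close to $\varphi$ in $C^n$, and $\|F_2(\cdot,\Gamma(\cdot))\|\le\theta$;*

*(b) for each $p$, the maps $F_1(p,\cdot)$ and $F_2(p,\cdot)$ are $\theta$-Lipschitz when $X$ carries the norm $|\cdot|_n$.*

*Then there is a $C^\ell$ map $\Gamma_*:M\to\frac12B$ such that $\varphi_*=F_1(\cdot,\Gamma_*(\cdot))$ is a diffeomorphism in $\mathcal U$ and, on $M\times B$,*

$$|F_2(p,\xi)-\Gamma_*(F_1(p,\xi))|_n\le\tfrac12|\xi-\Gamma_*(p)|_n.\tag{5}$$

Inequality (5) says that the graph of $\Gamma_*$ is invariant and exponentially attracting. The proof is in the Appendix.

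### D. Proof of Theorem 4

Take $\theta$ from Lemma 7. We choose $a,P,V,s,\mu,\gamma,k_0$ in this order, and none of them depends on the resources. The constants $\delta$ and $\epsilon_0$ are chosen last.

**Step 1: encoding the diffeomorphism.** Let $\pi$ be a smooth retraction of an open neighborhood of $M\subset\mathbb R^d$ onto $M$. Let $Y$ be a compact tubular neighborhood of $M$ inside its domain. Let $a>0$, let $P$ be a polynomial map close to $\varphi\circ\pi$ in $C^n(Y)$, and let $N,\mathbf v,V$ be as in Section IV-A.

We call a vector $H=(H',y)\in\mathbb R^{2N-d}\times\mathbb R^d$ a *history*. For $p\in M$ and $\zeta=(\zeta^1,\zeta^2)\in\mathbb R^{2N-d}\times\mathbb R^d$ define

$$H(p,\zeta)=(V\zeta^1,\ p+a\zeta^2).$$

For $y$ near $M$ define

$$\mathcal C(H',y)=\Big(\pi(y),\ \Big(\frac{H'}V,\ \frac{y-\pi(y)}a\Big)\Big).$$

Then $H(\mathcal C(H',y))=(H',y)$. On $M\times[-1,1]^{2N}$ consider the map

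$$(p,\zeta)\mapsto\mathcal C\big(\mathbf v(y),\mathbf v(y)\big),\qquad y=p+a\zeta^2. \tag{6}$$

Here $(\mathbf v(y),\mathbf v(y))\in\mathbb R^{2N}$ is read as a history, whose last $d$ entries are $P(y)$.

The map (6) can be made arbitrarily $C^n$-close to $(\varphi(p),0)$:

1. Take $a$ small, so that $y\in Y$ and $\varphi(\pi(y))$ is close to $\varphi(p)$.
2. Take $P$ so close to $\varphi\circ\pi$ that $\pi\circ P$ is close to $\varphi\circ\pi$ and $(P-\pi\circ P)/a$ is small. This fixes $N$ and $\mathbf v$.
3. Take $V$ large, so that $\mathbf v/V$ is small.

Fix these choices so that (6) satisfies (a) and (b) with $\theta/8$ in place of $\theta$, all norms on $\mathbb R^{2N}$ being the maximum norm. Take $\sigma_i$ and $\psi_l$ from Lemma 5.

**Step 2: bursts in terms of a kernel.** We use the frequency independent game

$$\hat g_0=\hat g_1=1+c\cdot\rho,$$

with all $c_j\ne0$ and $c\cdot b=-2$, so that (3) holds. Let $E$ be the span of the functions $e^{-\lambda_jt}$. The rates are distinct, so we can identify $\rho\in\mathbb R^k$ with

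$$G(t)=\sum_jc_j\rho_je^{-\lambda_jt}\in E .$$

The vector $b$ becomes the *kernel* $\Psi(t)=\sum_jc_jb_je^{-\lambda_jt}$, with $\Psi(0)=-2$. Choosing $c$ is the same as choosing $\Psi$. The burst map becomes

$$I(G)=(G+J\Psi)(T+\cdot),\qquad J=1+G(0).$$

Let $s>0$. We let the history $H=(\tilde v_{-N},\dots,\tilde v_{-1},v_{-N},\dots,v_{-1})$ stand for $N$ past bursts with sizes and intervals

$$J_i=1+s(\sigma_i+\tilde v_i),\qquad T_i=1+s(\sigma_i+v_i).\tag{7}$$

The burst times are given by $t_0=0$ and $t_{i+1}=t_i+T_i$. The contribution of these bursts to the present state is

$$G_H(t)=\sum_{i=-N}^{-1}J_i\Psi(t-t_i).$$

Suppose that the present state is $G=G_H+W$. The next $N$ bursts are determined, for $i=0,\dots,N-1$, by

$$J_i=1+W(t_i)+\sum_{l=1}^{N+i}J_{i-l}\Psi(t_i-t_{i-l})\tag{8}$$

and by the rule that $T_i$ is the first positive zero of

$$Z_i(\tau)=\tau+\int_{t_i}^{t_i+\tau}\Big(W(t)+\sum_{l=0}^{N+i}J_{i-l}\Psi(t-t_{i-l})\Big)dt.\tag{9}$$

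Since $Z_i'(0)=-J_i$, the point $I^i(G)$ is regular provided that $J_i>0$, $T_i$ exists and $Z_i'(T_i)>0$. Through (7), the $N$ new bursts define a new history $H^+$, and

$$I^N(G)=G_{H^+}+W^+,\qquad W^+(t)=G(t+t_N).\tag{10}$$

**Step 3: an ideal kernel.** Equations (8) and (9) also make sense for kernels outside $E$. Choose a smooth nondecreasing function $\Psi_0$ on $[0,\infty)$ with

$$\Psi_0(0)=-2,\qquad \Psi_0=0\ \text{ on }[3/4,\infty),\qquad \int_0^\infty\Psi_0=-1.$$

The convex function $Z^0(\tau)=\tau+\int_0^\tau\Psi_0$ vanishes at $0$ and $1$, with slopes $-1$ and $1$. Define

$$\Psi_s(t)=\Psi_0(t)+s\sum_{l=1}^{N-1}\psi_l\Big(\frac{t-l}s\Big).$$

We solve (8) and (9) for small $s$, with $\Psi=\Psi_s$, $W=0$, $y\in Y$ and $|H'|_\infty\le V$. Write $u_i=\sigma_i+v_i$. Suppose inductively that all earlier $v$ and $\tilde v$ are bounded independently of $s$. Since

$$t_i-t_{i-l}=l+s(u_{i-1}+\dots+u_{i-l}),$$

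equation (8) becomes

$$\sigma_i+\tilde v_i=\sum_{l=1}^{N-1}J_{i-l}\,\psi_l(u_{i-1}+\dots+u_{i-l}),\qquad J_{i-l}=1+O(s).\tag{11}$$

Moreover, $Z_i=Z^0+O(s)$ in $C^1[0,2]$. Hence the first positive zero of $Z_i$ is $1+O(s)$, and the slope there is positive. For bounded $u$, equation (9) gives

$$Z_i(1+su)=s(u-\sigma_i-\tilde v_i)+s^2\Delta .$$

Here $\Delta$ is a finite sum of burst sizes multiplied by integrals of the $\psi_l$. The limits of integration are $\pm\infty$ or sums of consecutive terms of $\dots,u_{i-2},u_{i-1},u$. Thus $\Delta$ and its derivatives are bounded uniformly in $s$. The implicit function theorem gives $v_i=\tilde v_i+O(s)$ in $C^n$.

This completes the induction and shows that (11) reduces to (4) as $s\to0$. By Lemma 5,

$$H^+=\big(\mathbf v(y),\mathbf v(y)\big)+O(s)\quad\text{in }C^n .$$

Fix $s$ so small that:

- the map $(p,\zeta)\mapsto\mathcal C(H^+)$ satisfies (a) and (b) with $\theta/4$;
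- all $J_i$ and $T_i$ are within $1/(4N)$ of $1$;
- $\Psi_s(0)=-2$, and $\Psi_s$ vanishes on $[N-\frac12,\infty)$.

**Step 4: a kernel made from the resources.** Suppose for now that all $\lambda_j>\gamma$ and that the kernel $\Psi\in E$ satisfies

$$[\Psi-\Psi_s]_n\le\mu .\tag{12}$$

Put $X=\mathbb R^{2N}\times E$, with the norms

$$|(\zeta,W)|_i=\max\big\{|\zeta|_\infty,\ [W]_{n-i}/\mu\big\}.$$

On $M\times B$ define

$$F(p,\zeta,W)=\big(\mathcal C(H^+),W^+\big),$$

where $H^+$ and $W^+$ are computed from $H=H(p,\zeta)$ and $W$. We check that $F$ is defined and satisfies (a) and (b). The constants in this step depend on the choices in Steps 1 and 3. They do not depend on $\mu$, $\gamma$, $k$ or the resources.

Let $\Gamma(p)=(\zeta(p),W(p,\cdot))$ satisfy $\|\Gamma\|\le1$. Then $\zeta$ is bounded in $C^n$. All derivatives of $W(p,t)$ of total order at most $n$ are bounded by $\mu e^{-\gamma t}\le\mu$. By (12), equations (8) and (9) differ from those of Step 3 by terms that are $O(\mu)$ in $C^n$, as functions of $p$ and the unknowns.

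The zeros found in Step 3 are simple. So for small $\mu$ they persist as first positive zeros, all $N$ bursts are regular, and $t_N\ge N-\frac12$. By the implicit function theorem, $H^+$ changes by $O(\mu)$ in $C^n(M)$.

For (b), differentiate (8) and $Z_i(T_i)=0$ along the segment joining two points $\xi=(\zeta,W)$ and $\bar\xi=(\bar\zeta,\bar W)$ of $B$. The coefficients of the resulting linear equations differ from those of Step 3 by $O(\mu)$. The difference $W-\bar W$ enters only through its values and integrals, which are $O(\mu)|\xi-\bar\xi|_n$. Hence the derivative of $H^+$ along the segment differs from that of Step 3 by $O(\mu)|\xi-\bar\xi|_n$.

Fix $\mu$ so small that the components $\mathcal C(H^+)$ of $F$ obey the bounds in (a) and (b) with $\theta/2$.

It remains to estimate $W^+$. Since $\Psi_s$ vanishes beyond $N-\frac12\le t_N$, equation (10) gives

$$W^+(t)=W(t+t_N)+\sum_{i=-N}^{-1}J_i\,(\Psi-\Psi_s)(t+t_N-t_i).$$

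Every argument on the right is at least $t+1$. Along $\Gamma$, the functions $t_i$ and $J_i$ are bounded in $C^n(M)$. By the chain rule, all derivatives of $W^+(p,t)$ of total order at most $n$ are bounded by $C\mu e^{-\gamma(t+1)}$. Likewise, the derivative of $W^+(t)$ along the segment above is bounded by $C\mu e^{-\gamma(t+1)}|\xi-\bar\xi|_n$. Fix $\gamma$ with $Ce^{-\gamma}\le\theta/2$. Then $F$ satisfies (a) and (b) with $\theta/2$.

We now justify the assumptions made at the start of this step. A change of the time unit multiplies all $h_j^\pm$ by a common constant and divides $\epsilon$ by it. So we may assume $\lambda_->\gamma$. Lemma 6, applied to $\Psi_s$, gives $k_0$. For any $k\ge k_0$ resources as in the theorem, it gives a kernel $\Psi=\sum_j\beta_je^{-\lambda_jt}$ that satisfies (12), with $\Psi(0)=-2$ and all $\beta_j\ne0$. We take $c_j=\beta_j/b_j$.

**Step 5: return to the differential equation.** Define $\Pi:M\times X\to E$ by

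$$\Pi(p,\zeta,W)=G_{H(p,\zeta)}+W .$$

The set $\bigcup_{0\le i<N}I^i(\Pi(M\times B))$ is compact and consists of regular points. Apply Lemma 3 to a small compact neighborhood of it. We obtain $\delta$, $\epsilon_0$ and a neighborhood of the game

$$g_0=g_1=1+\delta^{-1}c\cdot r$$

for which the $N$th return map $R$ of (2) to $\Sigma$ is as close as we wish to $I^N$ in $C^n$ near $\Pi(M\times B)$.

The history $H^+$ lists the next $N$ bursts of the map $I$, so it is a smooth function of the state $G$ alone. Define

$$\Theta(G)=\big(\mathcal C(H^+(G)),\ R(G)-G_{H^+(G)}\big),\qquad \tilde F=\Theta\circ\Pi .$$

By construction, $\Pi\circ\Theta=R$. By (10), $\tilde F$ would equal $F$ if $R$ were $I^N$. The space $X$ is now fixed and finite-dimensional, and $B$ is compact and convex. So $\tilde F$ satisfies (a) and (b) with $\theta$ once $R$ is close enough to $I^N$.

Let $\Gamma_*$ and $\varphi_*\in\mathcal U$ be given by Lemma 7 for $\tilde F$, and put $\iota(p)=\Pi(p,\Gamma_*(p))$. By (5),

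$$\Theta\circ\iota=(\varphi_*,\ \Gamma_*\circ\varphi_*).$$

The right side is an embedding, so $\iota$ is a $C^\ell$ embedding. Applying $\Pi$ gives $R\circ\iota=\iota\circ\varphi_*$.

Any state near $\iota(M)$ has the form $\iota(p)+W=\Pi(p,\Gamma_*(p)+(0,W))$, where $\iota(p)$ is a nearest point and $W$ is small. Since $R^i\circ\Pi=\Pi\circ\tilde F^i$, inequality (5) gives

$$\operatorname{dist}\big(R^i(G),\iota(M)\big)\le C'\,2^{-i}\operatorname{dist}\big(G,\iota(M)\big)$$

for all $G$ near $\iota(M)$ and some constant $C'$.

Finally, consider an orbit starting in $\iota(M)$. At its $i$th return to $\Sigma$, $0\le i<N$, the quantity $1+c\cdot\rho$ is within $sV$ of $1+s\sigma_i$. This holds because $|\tilde v_i|\le\theta V/2$ for the burst map, and the true returns are as close as we wish to those of $I$. These $N$ ranges are disjoint. Thus the orbit first returns to $\iota(M)$ at its $N$th return to $\Sigma$.

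The flow is transverse to $\Sigma$, so the orbits through $\iota(M)$ form a compact embedded $C^\ell$ manifold. It is locally exponentially stable because the return times are bounded. It lies in the open cube by Lemma 3. This proves Theorem 4. ∎

On this manifold the population undergoes an oscillating tragedy of the commons, in the language of [2]. The resources stay near their depleted levels, and the low-harvest strategy takes over briefly at nearly equal intervals. The orbit of $\varphi_*$ is recorded in the small variations of these intervals.

## V. Robust dynamic behaviors

### A. Many resources

Theorem 4 transfers to (2) any behavior of a diffeomorphism that survives small perturbations.

**Corollary 8.** *Fix $0<\lambda_-<\lambda_+$ and one of the following behaviors:*

*(i) the coexistence of at least a given number of asymptotically stable limit cycles;*

*(ii) an attractor orbitally equivalent to the suspension of a given hyperbolic attractor of a smooth diffeomorphism of a closed manifold.*

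*For any sufficiently large collection of resources with distinct rates in $[\lambda_-,\lambda_+]$, this behavior occurs in the open cube for a nonempty open set of games and all sufficiently small $\epsilon$.*

*Proof.* Hyperbolic attractors persist, up to topological conjugacy, under $C^1$-small perturbations [18]. Apply Theorem 4 with $\ell=1$ and a small neighborhood $\mathcal U$. An attractor of the flow restricted to an asymptotically stable compact invariant set is an attractor of the full flow [19]. This gives (ii). For (i), use a circle diffeomorphism with the required number of hyperbolic sinks. ∎

The corollary covers Smale–Williams solenoids and Anosov diffeomorphisms of any dimension. It applies when all resources are externally supplied, when all are self-renewing, and to every mixture. So external supply alone places no bound on the number of stable cycles and does not exclude chaotic attractors. This is compatible with [8], which concerns typical random parameters in a different model.

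### B. Two resources

With one resource, (2) is a planar flow and has no horseshoe. One further resource is enough, if the game may depend on frequency.

**Theorem 9.** *There is an absolute constant $L$ with the following property. For any two resources with $\lambda_2/\lambda_1\ge L$, there are a nonempty open set of games and $\epsilon_0>0$ such that, for these games and all $\epsilon\in(0,\epsilon_0)$, the second return map of (2) to $\Sigma$ has a hyperbolic invariant set in the open cube on which it is conjugate to the full shift on two symbols.*

*Proof.* Choose the time unit so that $\lambda_1=1$, and write $\lambda_2=\lambda$. Measure $\rho_j$ in units of $b_j$, so that $b=(1,1)$. For a small $\eta>0$ take

$$\hat g_0=1-\rho_1-\eta^2\lambda\rho_2,\qquad \hat g_1=\eta-1+\rho_1-3\rho_2 .$$

Then (3) holds, and $I$ depends only on $\eta$ and $\lambda$. Use the coordinates $\rho_1=1-\eta u$ and $\rho_2=v/\lambda^2$ on the set

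$$\mathcal K=\Big(\big[\tfrac1{10},\tfrac9{20}\big]\cup\big[\tfrac{11}{20},\tfrac9{10}\big]\Big)\times[-1,1].$$

First let $\lambda\to\infty$ with $\eta$ fixed. Then $\hat g_0(\rho)\to\eta u>0$. Both $J$ and $\rho_2^+$ tend to $\eta(1-u)>0$, and $\rho_1^+\to1+\eta(1-2u)$. The function

$$Z(\tau)=\tau-\rho_1^+(1-e^{-\tau})-\eta^2\rho_2^+(1-e^{-\lambda\tau})$$

is strictly convex and has $Z'(0)<0$ for large $\lambda$. Its unique positive zero $T$ tends, in $C^1(\mathcal K)$, to the simple positive zero of

$$\tau-\big(1+\eta(1-2u)\big)(1-e^{-\tau})-\eta^3(1-u).$$

Write $I(u,v)=(\bar u,\bar v)$. It follows that $\bar v=\lambda^2\rho_2^+e^{-\lambda T}\to0$ in $C^1$. In the limit, $\eta\bar u$ equals the slope at the zero above, so $\bar u>0$. Substituting $1-\eta\bar u=\rho_1^+e^{-T}$ gives

$$\Omega(1-\eta\bar u)=\Omega\big(1+\eta(1-2u)\big)+\eta^3(1-u),\qquad \Omega(\rho)=\rho-1-\ln\rho .$$

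Divide by $\eta^2$ and use $\Omega(1+t)=t^2/2+O(t^3)$. Since $|2u-1|\ge1/10$ on $\mathcal K$, we obtain $\bar u\to|2u-1|$ in $C^1$ as $\eta\to0$.

Hence, for a fixed small $\eta$ and all large $\lambda$, the map $I$ is as $C^1$-close as we wish to

$$(u,v)\mapsto(|2u-1|,\,0).\tag{13}$$

The values $|2u-1|$ lie in $[\frac1{10},\frac45]$, so $\hat g_0$ and $\hat g_1$ are positive on $I(\mathcal K)$. All points of $\mathcal K$ are therefore regular. By Lemma 3, the return map of (2) is also $C^1$-close to (13), for an open set of games and all small $\epsilon$.

The second iterate of $u\mapsto|2u-1|$ maps each of the intervals $[\frac5{16},\frac7{16}]$ and $[\frac9{16},\frac{11}{16}]$ onto $[\frac14,\frac34]$, with slope $\pm4$. The intermediate image is $[\frac18,\frac38]$ in both cases. Take the two rectangles formed by these intervals and $|v|\le1$. The second return map of (2) is a diffeomorphism onto its image. It stretches each rectangle across both, and its derivative is close to $\operatorname{diag}(\pm4,0)$.

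These are the strip and cone conditions of the Conley–Moser theorem [20]. Hence the points whose full orbits stay in the two rectangles form a hyperbolic set, on which the map is conjugate to the full two-shift. By Lemma 3, this set lies in the open cube. ∎

In particular, one self-renewing and one externally supplied resource, with any admissible harvest efforts and sufficiently different speeds, can produce infinitely many periodic orbits and positive topological entropy. Unlike the manifolds of Theorem 4, this horseshoe is of saddle type.

## VI. Conclusion

We have shown that two strategies coupled to sufficiently many resources, with distinct rates in a fixed interval, can approximate any smooth diffeomorphism of a closed manifold as an attracting return map. This holds for every choice of resource types, and it persists however strongly the time scales are separated. The types differ in the number of equilibria they allow, but no robust property of diffeomorphisms separates them.

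The theorem has limits. The attraction is local, the open set of games may be very small, and the proof gives no explicit $k_0$. It concerns flows with a global cross-section. Some restriction on the flow is necessary, since by Lemma 1 self-renewing resources cannot produce three isolated interior equilibria. It remains open whether the equilibria are the only obstruction to realizing a general flow, and how common complicated dynamics are for randomly chosen payoffs.

## Appendix

*Proof of Lemma 6.* Let $\mathcal B$ be the Banach space of $C^n$ functions on $[0,\infty)$ with $[W]_n<\infty$. Write $\Psi_*(t)=e^{-\lambda_-t}q(e^{-t})$. The function $q$ is smooth on $[0,1]$, since it vanishes near $0$. Approximating $q$ by polynomials in $C^n[0,1]$ shows that $\Psi_*$ is a limit in $\mathcal B$ of linear combinations of the functions $e^{-(\lambda_-+i)t}$, $i=0,1,2,\dots$

We claim that the distance from $\Psi_*$ to the span of the $e^{-\lambda_jt}$ tends to zero as $k\to\infty$, uniformly in the choice of the $\lambda_j$. Suppose not. By the Hahn–Banach theorem there are, along a sequence $k\to\infty$, functionals $\mathcal L_k$ of norm one that vanish on such spans, with $\mathcal L_k(\Psi_*)$ bounded away from zero.

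After complexification, the functions $\lambda\mapsto\mathcal L_k(e^{-\lambda t})$ are holomorphic and locally uniformly bounded in $\operatorname{Re}\lambda>\gamma$. The $k$th one has at least $k$ zeros in $[\lambda_-,\lambda_+]$. By the theorems of Montel and Hurwitz, they tend to zero throughout this half-plane. The first paragraph then gives $\mathcal L_k(\Psi_*)\to0$, a contradiction.

Finally, take a sufficiently good approximation of $\Psi_*$. Perturb its coefficients so that none vanishes, and multiply it by a factor close to one so that $\Psi(0)=\Psi_*(0)$. ∎

*Proof of Lemma 7.* Below, $C$ denotes constants that depend only on $M$, $\varphi$ and $n$. Let $\|\Gamma\|\le1$. For small $\theta$, condition (a) shows that $\varphi_\Gamma=F_1(\cdot,\Gamma(\cdot))$ is a diffeomorphism whose inverse is bounded by $C$ in $C^n$. Define

$$\mathcal T\Gamma=F_2(\cdot,\Gamma(\cdot))\circ\varphi_\Gamma^{-1}.$$

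The $i$th derivative of $\mathcal T\Gamma$ involves only derivatives of $F_2(\cdot,\Gamma(\cdot))$ of orders $i'\le i$, and $|\cdot|_i\le|\cdot|_{i'}$. Hence $\|\mathcal T\Gamma\|\le C\theta\le\frac12$ for small $\theta$. In particular, $\mathcal T\Gamma$ is $C$-Lipschitz for the norm $|\cdot|_n$.

By (b), for $(p,\xi)\in M\times B$ and small $\theta$,

$$
\begin{aligned}
|F_2(p,\xi)-\mathcal T\Gamma(F_1(p,\xi))|_n
&\le|F_2(p,\xi)-F_2(p,\Gamma(p))|_n\\
&\quad+|\mathcal T\Gamma(\varphi_\Gamma(p))-\mathcal T\Gamma(F_1(p,\xi))|_n\\
&\le C\theta\,|\xi-\Gamma(p)|_n\le\tfrac12|\xi-\Gamma(p)|_n .
\end{aligned}\tag{14}
$$

Taking $\xi=\bar\Gamma(p)$ with $\|\bar\Gamma\|\le1$ shows that $\mathcal T$ is a contraction for the distance $\sup_M|\Gamma-\bar\Gamma|_n$. So the iterates $\mathcal T^i0$ converge uniformly to a map $\Gamma_*:M\to\frac12B$. They are bounded in $C^n$ and $X$ is finite-dimensional, so they converge in $C^\ell$ by the Arzelà–Ascoli theorem.

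Thus $\varphi_*$ is $\theta$-close to $\varphi$ in $C^\ell$. For small $\theta$ it is a diffeomorphism in $\mathcal U$. Passing to the limit in (14) gives (5). ∎
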